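\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\old}{\Psi_{\mathrm{old}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}

\title{What Does the Original Neural Jump ODE Objective Learn?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The original objective of Neural Jump ODEs squares the sum of the errors before and after each observation. When the output is unobserved, experiments show that it misses the optimal filter. We determine what it learns instead, for scalar outputs and $n\to\infty$ observations. If predictions can move freely between observations, the minimizer doubles symmetric Bayesian updates. If their speed is bounded, it alternates between the two sides of the filter. The amplitude is of order $n^{-2/5}$, much larger than an update, and its law is given by the ground state of $-d^2/dx^2+|x|^3$. In binary classification, the amplitude does not tend to zero at all. We also characterize, without regularity assumptions, all objectives that are minimized by every filter. They are sums of Bregman divergences, and none has the lasso-like property that makes the original objective attractive.
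\end{abstract}

\section{Introduction}

An online filter revises its estimate of a hidden process whenever an observation arrives. Neural Jump ODEs (NJODEs) learn such estimates from data \citep{herrera,krach22}. Their prediction $\eta$ follows a neural ODE between the observation times $t_i$ and jumps at these times. Each observation therefore gives two errors with respect to the output process $V$, and an objective function has to combine them. Two choices are in use:
\begin{align*}
\old(\eta)&=\E\Big[\frac1n\sum_{i=1}^n\big(|V_{t_i}-\eta_{t_i}|+|V_{t_i}-\eta_{t_i-}|\big)^2\Big],\\
\Psi(\eta)&=\E\Big[\frac1n\sum_{i=1}^n\big(|V_{t_i}-\eta_{t_i}|^2+|V_{t_i}-\eta_{t_i-}|^2\big)\Big].
\end{align*}
If $V$ is part of the observed input $U$, both are minimized by the conditional expectation $\hat V$.

\citet{heiss} introduced $\Psi$ for systems in which $V$ is hidden. In their Section~7, they find that a model trained with $\old$ on such a system jumps too far and then returns to the filter, and they explain this heuristically. They also find that, when $V$ is observed, $\old$ learns the jumps faster, which they attribute to its lasso-like kink.

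This leaves two questions. What is the minimizer of $\old$, in particular when the next observation arrives before the model has had time to return? And can an objective have the kink and still always learn the filter?

\subsection{Contribution}

We take a scalar output and $n$ observations on $[0,1]$, so that the updates of the filter are of order $n^{-1/2}$. We minimize $\old$ over all predictions that move at speed at most $\gamma$ between observations. Every NJODE of \citet{heiss} obeys such a bound. If the posterior has a density, Theorem~\ref{thm:main} gives three regimes.
\begin{center}
\begin{tabular}{lll}
\hline
speed bound & size of $\eta_{t_i}-\hat V_{t_i}$ & behavior of the minimizer\\
\hline
$\gamma\ll n^{2/5}$ & $n^{-2/5}$ & alternating errors with a ground state law\\
$n^{2/5}\ll\gamma\ll n^{1/2}$ & $1/\gamma$ & alternating errors with a Laplace law\\
$\gamma\gg n^{1/2}$ & $n^{-1/2}$ & doubled updates, centered in $L^3$\\
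\hline
\end{tabular}
\end{center}
The last row makes the reported overshoot precise. In the first two rows the overshoots accumulate, and the quadratic variation of the learned filter diverges. For binary outputs and fixed $\gamma$, the error stays of order one as $n\to\infty$ (Theorem~\ref{thm:class}). All this happens in examples where the true filter is admissible even for $\gamma=0$. The cause is that $\old$ ties the \emph{midpoint} of each jump to the filter and barely controls the endpoints.

The second question has a negative answer. An objective that is minimized by every filter must be a sum of Bregman divergences, one for each information set (Theorem~\ref{thm:rigid}). Hence it has no kink, and $\Psi$ is the only such function of the two error norms, up to weights and a constant (Corollary~\ref{cor:rigid}).

\subsection{Related Work}

The work following \citet{heiss} extends or applies NJODEs in situations where the objective is minimized by the conditional expectation \citep{crowell,krach26,schmidt}. We know of no result that identifies the minimizer of $\old$ when it is not.

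Our analysis reduces $\old$ to a problem of tracking a martingale. For the reduced problem we adapt the occupation measure method of \citet{kurtz} and \citet{cai}. The latter prove asymptotic lower bounds for tracking in continuous time, and our exponent $2/5$ is what their scaling relation gives for the costs that we derive. The link between quadratic control costs and ground states goes back to \citet{holland}. Tracking at bounded speed was studied by \citet{benes}. The alternation resembles the ringing of digital controllers that cancel a zero near $-1$ \citep{astrom}.

For a single prediction, the losses minimized by the mean are the Bregman divergences \citep{savage,banerjee,abernethy,frongillo}. Theorem~\ref{thm:rigid} extends this to predictions along a filtration. Related but different questions are additivity for vectors of quantiles \citep{fissler} and the elicitation of beliefs about future information \citep{chambers}.

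\section{Problem Setting}\label{sec:setting}

\subsection{Observations and Admissible Predictions}

Let $(U,V)$ be an input-output system on $(\Omega,\mathcal F,\P)$, with $V$ real-valued and square integrable. The system may depend on $n$, and we mostly suppress $n$ in the notation. The input is observed at the times $t_i=i/n$, $0\le i\le n$. Let $\A_t$ be generated by the observations up to time $t$, and write $\E_i=\E[\,\cdot\mid\A_{t_i}]$. The filter is $\hat V_t=\E[V_t\mid\A_t]$. Its values, updates and residuals are
\[
m_i=\hat V_{t_i},\qquad \xi_i=m_i-m_{i-1},\qquad R_i=V_{t_i}-m_i .
\]

Let $\D_\infty$ be the set of c\`adl\`ag $(\A_t)$-adapted processes. For $0\le\gamma<\infty$, let $\D_\gamma$ consist of those whose paths are $\gamma$-Lipschitz on each $[t_{i-1},t_i)$. The jumps are unrestricted. An NJODE whose vector field is bounded by $\gamma_1$ and whose readout is $\gamma_2$-Lipschitz has its output in $\D_{\gamma_1\gamma_2}$. Minimizing over $\D_\gamma$ keeps this bound and removes all other limits on capacity and training data.

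For $\eta\in\D_\gamma$ put $a_i=\eta_{t_i-}$ and $b_i=\eta_{t_i}$, and define
\[
e_i=b_i-m_i,\qquad w_i=a_i+b_i-2m_i,\qquad j_i=b_i-a_i,\qquad d_i=a_i-b_{i-1}.
\]
These are the error after the jump, twice the error of its midpoint, the jump, and the displacement between observations. They satisfy
\begin{equation}\label{eq:rec}
e_i=-e_{i-1}+\xi_i+w_i-d_i,\qquad j_i=2e_i-w_i,\qquad |d_i|\le\gamma/n .
\end{equation}
Conversely, take any $\A_0$-measurable $b_0$, any $\A_{t_i}$-measurable $w_i$, and any $\A_{t_{i-1}}$-measurable $d_i$ with $|d_i|\le\gamma/n$. These determine all $a_i$ and $b_i$, and linear interpolation from $b_{i-1}$ to $a_i$ gives an element of $\D_\gamma$.

As a function of $(a_i,b_i)_{1\le i\le n}\in L^2$, the objective $\old$ is convex, continuous and coercive. The constraints are closed and convex, so a minimizer over $\D_\gamma$ exists. Our results hold for every minimizer.

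\subsection{Decomposition of the Objective Function}

Let $Q$ be uniform on $(0,1]$ and independent of $\mathcal F$, and put $I=\lceil nQ\rceil$. Then $\E[Y_I]=\frac1n\sum_{i=1}^n\E[Y_i]$, and statements about the index $I$ describe a typical observation.

\begin{lemma}\label{lem:id}
If $\old(\eta)<\infty$, then $\old(\eta)=4\E[R_I^2]+\Ex(\eta)$, where
\begin{gather*}
\Ex(\eta)=\E[w_I^2+h_I],\\
h_i=\E_i\big[\big(j_i^2-(2R_i-w_i)^2\big)_+\big]=4\,\E_i\big[\big((b_i-V_{t_i})(V_{t_i}-a_i)\big)_+\big].
\end{gather*}
\end{lemma}

\begin{proof}
For real $x,y$ we have $|x|+|y|=\max(|x+y|,|x-y|)$. Hence
\[
(|V_{t_i}-a_i|+|V_{t_i}-b_i|)^2=(2R_i-w_i)^2+\big(j_i^2-(2R_i-w_i)^2\big)_+ .
\]
Now apply $\E_i$ and use $\E_i[R_i]=0$. The second form of $h_i$ follows by factoring the difference of squares.
\end{proof}

Thus a jump centered at the filter costs nothing unless it passes over the true value $V_{t_i}$.

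\subsection{Assumptions}

\begin{assumption}\label{ass:1}
There is a constant $C_0$ such that, for all $n$ and $i$, we have $|\E_{i-1}[\xi_i]|\le C_0/n$ and $\E_{i-1}[\exp(\sqrt n|\xi_i|/C_0)]\le2$.
\end{assumption}

\begin{assumption}\label{ass:2}
Let $\nu_i=n\E_{i-1}[\xi_i^2]$. There is a continuous, strictly positive process $(\sigma_t)_{t\in(0,1]}$ such that $\nu_I\to\sigma_Q^2$ in probability.
\end{assumption}

These two assumptions are combined with one of the following, according to the type of output.

\begin{assumption}[Continuous output]\label{ass:3}
Given $\A_{t_i}$, the residual $R_i$ has a density $f_i$, and $\sup_n\E[\|f_I\|_\infty^{3/2}]<\infty$. There is a continuous, strictly positive process $(p_t)_{t\in(0,1]}$ such that $\sup_{|x|\le\delta_n}|f_I(x)-p_Q|\to0$ in probability whenever $\delta_n\to0$.
\end{assumption}

\begin{assumption}[Binary output]\label{ass:4}
$V$ takes values in $\{0,1\}$, and $r_i=\min(m_i,1-m_i)$ satisfies $\sup_n\E[\max_{0\le i\le n}r_i^{-10}]<\infty$.
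\end{assumption}

We abbreviate
\[
\sigma=\sigma_Q,\qquad q=\tfrac{16}{3}p_Q,\qquad q_i=\tfrac{16}3f_i(0)\ \ (i\ge1),\qquad q_0=0 .
\]
By Assumption~\ref{ass:1}, $\sigma$ is bounded. Under Assumption~\ref{ass:3}, Fatou's lemma gives $q\in L^{3/2}$, and both $q_I$ and $q_{I-1}$ tend to $q$ in probability. The letters $c,C$ denote positive constants independent of $n$, and $\Rightarrow$ denotes convergence in law.

\section{Asymptotics of the Minimizer}

\subsection{Continuous Outputs}

In this subsection, Assumptions~\ref{ass:1} to~\ref{ass:3} hold and $s=s_n\to\infty$ is a deterministic scale. We first show that small errors have a cubic cost.

\begin{lemma}\label{lem:cubic}
Let $\eta^n\in\D_\infty$.
\begin{itemize}
\item[(i)] If $\Ex(\eta^n)=O(s^{-3})$, then $sw_I\to0$ in $L^2$, the sequence $se_I$ is tight, and $s^3h_I=q|se_I|^3+o_\P(1)$.
\item[(ii)] If $se_I$ is bounded in $L^r$ and $sw_I\to0$ in $L^r$ for every $r<\infty$, then $s^3\E[h_I]=\E[q|se_I|^3]+o(1)$.
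\end{itemize}
\end{lemma}

\begin{proof}
We have
\[
h_i=\int\big(j_i^2-(2x-w_i)^2\big)_+f_i(x)\,dx,\qquad\int\big(j^2-(2x-w)^2\big)_+dx=\tfrac23|j|^3 .
\]
Suppose that $sw_I\to0$ in probability and that $sj_I$ is tight. With probability tending to one, the integrand of $h_I$ vanishes for $|x|>s^{-1/2}$. Assumption~\ref{ass:3} and \eqref{eq:rec} then give
\begin{equation}\label{eq:cubic}
s^3h_I=\tfrac23p_Q|sj_I|^3+o_\P(1)=q|se_I|^3+o_\P(1).
\end{equation}

In case (i), $\E[(sw_I)^2]=O(1/s)$. Fix $K$. With probability tending to one, $|w_I|\le1/s$ and $f_I(x)\ge p_Q/2$ for $|x|\le(K+1)/s$. On this event, $|sj_I|\ge K$ implies $s^3h_I\ge p_QK^3/3$. Since $s^3h_I$ is bounded in $L^1$ and $p_Q>0$, the sequence $sj_I$ is tight. So is $se_I$, and \eqref{eq:cubic} applies.

In case (ii), \eqref{eq:cubic} applies directly. Both $s^3h_I\le\frac23\|f_I\|_\infty|sj_I|^3$ and $q|se_I|^3$ are uniformly integrable by H\"older's inequality.
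\end{proof}

Next we remove the alternation from \eqref{eq:rec}. Put
\begin{equation}\label{eq:scale}
\eps=\frac{s^2}n,\qquad z_i=(-1)^ise_i,\qquad X_i=(-1)^is\xi_i,\qquad \beta_i=(-1)^i\frac ns(w_i-d_i).
\end{equation}
Then
\begin{equation}\label{eq:z}
z_i=z_{i-1}+X_i+\eps\beta_i ,
\end{equation}
which is a controlled random walk with time step $\eps$. It runs for the long time $n\eps=s^2$, so it is in equilibrium at a typical index.

\begin{lemma}\label{lem:stat}
Let $\eps\to0$, and let $z_i,\beta_i$ be $\A_{t_i}$-measurable and satisfy \eqref{eq:z}, with $\sup_n\E[\beta_I^2]<\infty$. Then $z_I-z_{I-1}\to0$ in $L^2$. Suppose that $(\sigma,q,z_I,\beta_I)\Rightarrow(\sigma,q,Z,B)$ along a subsequence. Then, almost surely, the law of $Z$ given $(\sigma,q)$ has an absolutely continuous density $\rho$, and
\begin{equation}\label{eq:FP}
\tfrac12\sigma^2\rho'=\bar B\rho,\qquad\text{where }\bar B(z)=\E[B\mid\sigma,q,Z=z].
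\end{equation}
\end{lemma}

\begin{proof}
Assumption~\ref{ass:1} gives $\E_{i-1}[|X_i|^r]\le C_r\eps^{r/2}$, and the first claim follows. For $g\in C_c^\infty(\R)$, Taylor's formula gives
\begin{multline*}
g(z_i)-g(z_{i-1})=g'(z_{i-1})(X_i+\eps\beta_i)+\tfrac12g''(z_{i-1})X_i^2\\
+O\big(|X_i|^3+\eps|X_i\beta_i|+\eps^2\beta_i^2\big).
\end{multline*}
Sum this over $i\le k$. The left side stays bounded, and the remainders contribute $O(n\eps^{3/2})$ in $L^1$. Replacing $X_i$ and $X_i^2$ by their conditional expectations changes the sum by a martingale of $L^2$-norm $O(s)$. Moreover, $\sum_i|\E_{i-1}[X_i]|\le C_0s$ and $\E_{i-1}[X_i^2]=\eps\nu_i$. Dividing by $n\eps=s^2$, we obtain
\[
\max_{k\le n}\E\Big|\frac1n\sum_{i\le k}Y_i\Big|\to0,\qquad Y_i=\beta_ig'(z_{i-1})+\tfrac12\nu_ig''(z_{i-1}).
\]
Since $Y_I$ is bounded in $L^2$, this yields $\E[Y_I\1_G\1_{\{Q\le t\}}]\to0$ for all $G\in\mathcal F$ and $t\in(0,1]$. These indicators span a dense subspace of $L^2(\Omega\times(0,1])$, so $Y_I\to0$ weakly. Testing against $\chi(\sigma,q)$, with $\chi$ bounded and continuous, gives
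\[
\E\big[\chi(\sigma,q)\big(Bg'(Z)+\tfrac12\sigma^2g''(Z)\big)\big]=0 .
\]

Let $g$ run through a countable dense family. We find that the conditional law $\mu$ of $Z$ almost surely satisfies $\frac12\sigma^2\mu'=\bar B\mu+\mathrm{const}$ in the sense of distributions. Since $\bar B\mu$ is a finite signed measure, $\mu$ has a density $\rho$ which is the sum of a bounded function and a linear one. Integrability of $\rho$ forces the constant to vanish. Then $\rho'=2\sigma^{-2}\bar B\rho\in L^1$.
\end{proof}

The competitors for our upper bounds are feedback controls.

\begin{lemma}\label{lem:feedback}
Let $\eps\to0$. Let $F:[0,\infty)^2\times\R\to\R$ be bounded and continuous, with $F(\cdot,\cdot,z)\sgn z\le-c$ for $|z|\ge K$. Define $z_i$ by \eqref{eq:z}, with $z_0=0$ and $\beta_i=F(\sqrt{\nu_i},q_i,z_{i-1})$. Then $z_I$ is bounded in every $L^r$, and
\[
(\sigma,q,z_I,\beta_I)\Rightarrow\big(\sigma,q,Z,F(\sigma,q,Z)\big).
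\]
The density of $Z$ given $(\sigma,q)$ is proportional to $\exp\big(2\sigma^{-2}\int_0^zF(\sigma,q,x)\,dx\big)$.
\end{lemma}

\begin{proof}
For $0<\theta\le1$ and large $n$, Assumption~\ref{ass:1} gives $\E_{i-1}[e^{\pm\theta X_i}]\le\exp(C\eps\theta(\theta+1/s))$. Fix $\theta$ with $C\theta\le c/4$. Treating $\{z_{i-1}\ge K\}$ and its complement separately, we get for large $n$
\[
\E[e^{\theta z_i}]\le e^{-c\theta\eps/2}\,\E[e^{\theta z_{i-1}}]+C'\eps .
\]
So $\E[e^{\theta z_i}]$ is bounded uniformly in $i$ and large $n$, and likewise $\E[e^{-\theta z_i}]$. In particular, $(z_I,\beta_I)$ is tight. Every subsequential limit has $B=F(\sigma,q,Z)$, and then \eqref{eq:FP} determines $\rho$.
\end{proof}

Two more objects appear in the limits. The first comes from the functional
\[
\Lambda(\psi)=\int_\R\big(\psi'(x)^2+|x|^3\psi(x)^2\big)\,dx,\qquad\psi\in H^1(\R),\quad\|\psi\|_2=1 .
\]
It has a unique nonnegative minimizer $\varphi$, the ground state of $-d^2/dx^2+|x|^3$. This function is even, strictly positive and $C^2$ \citep[Section~XIII.12]{reed}. We put $\lambda_0=\Lambda(\varphi)$.

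The second is the \emph{$L^3$-center} $c_i$ of the update, that is, the minimizer of $x\mapsto\E_{i-1}[|\xi_i-x|^3]$. It satisfies $\E_{i-1}[(\xi_i-c_i)|\xi_i-c_i|]=0$ and $|c_i|\le2\E_{i-1}[|\xi_i|^3]^{1/3}\le C/\sqrt n$. It vanishes if the update is conditionally symmetric.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:1} to~\ref{ass:3} hold, and let $\eta^n$ minimize $\old$ over $\D_{\gamma_n}$.
\begin{itemize}
\item[(a)] Let $\gamma_n/n^{2/5}\to0$ and put $A=(\sigma^4/q)^{1/5}$. Then
\[
(-1)^In^{2/5}e_I\Rightarrow AZ_0,\qquad n^{6/5}\Ex(\eta^n)\to\lambda_0\,\E[\sigma^{12/5}q^{2/5}],
\]
where $Z_0$ has density $\varphi^2$ and is independent of $(\sigma,q)$. The learned jump rule is
\[
n^{3/5}w_I=\frac{\sigma^2}{A}\,\frac{\varphi'}{\varphi}\Big(\frac{n^{2/5}e_I}{A}\Big)+o_\P(1).
\]
\item[(b)] Let $\gamma_n/n^{2/5}\to\infty$ and $\gamma_n/n^{1/2}\to0$. Then
\[
(-1)^I\gamma_ne_I\Rightarrow\tfrac12\sigma^2Z_1,\qquad\gamma_n^3\,\Ex(\eta^n)\to\tfrac34\,\E[q\sigma^6],
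\]
where $Z_1$ has density $\frac12e^{-|x|}$ and is independent of $(\sigma,q)$.
\item[(c)] Let $\gamma_n/n^{1/2}\to\infty$, where $\gamma_n=\infty$ is allowed. Then
\[
a_I=m_{I-1}+c_I+o_\P(n^{-1/2}),\qquad j_I=2(\xi_I-c_I)+o_\P(n^{-1/2}).
\]
\end{itemize}
In (a) and (b) the errors alternate: $e_I/e_{I-1}\to-1$ in probability.
\end{theorem}

\begin{proof}
\textbf{Step 1:} upper bound in (a).

Take $s=n^{2/5}$, so that $s^3w_i^2=(nw_i/s)^2$. Let $\psi$ be the $L^2$-normalization of $\psi_0+\delta/\cosh$, where $0\le\psi_0\in C_c^\infty(\R)$ and $\delta>0$. Cutting off and mollifying $\varphi$ shows that $\Lambda(\psi)$ can be made arbitrarily close to $\lambda_0$. The function $u=\psi'/\psi$ is bounded and continuous, and it equals $-\tanh$ outside a compact set.

Fix $k\ge\max(1,\|\sigma\|_\infty)$. Let $\bar\sigma,\bar q$ be the projections of $\sigma,q$ onto $[1/k,k]$, and put
\[
\bar A=(\bar\sigma^4/\bar q)^{1/5},\qquad F(\sigma,q,z)=\bar\sigma^2\bar A^{-1}u(z/\bar A).
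\]
We realize the feedback of Lemma~\ref{lem:feedback} in $\D_0$ by taking $e_0=0$, $d_i=0$ and $w_i=(-1)^is\beta_i/n$. By Lemmas~\ref{lem:cubic}(ii) and~\ref{lem:feedback}, this prediction satisfies
\[
s^3\Ex\to\E\big[F(\sigma,q,Z)^2+q|Z|^3\big],
\]
where $Z$ has conditional density proportional to $\psi(z/\bar A)^{2\bar\sigma^2/\sigma^2}$.

Since $\bar\sigma\ge\sigma$, the conditional tails of $Z/\bar A$ are bounded by an exponential that depends only on $\psi$. The conditional expectation of $F^2+q|Z|^3$ given $(\sigma,q)$ is therefore at most
\[
C(\bar\sigma^4\bar A^{-2}+q\bar A^3)=C\bar\sigma^{12/5}(\bar q^{2/5}+q\bar q^{-3/5})\le C'(1+q),
\]
uniformly in $k$. On the event $(\bar\sigma,\bar q)=(\sigma,q)$ it equals $\sigma^{12/5}q^{2/5}\Lambda(\psi)$. Let $k\to\infty$, using dominated convergence, and then let $\Lambda(\psi)\to\lambda_0$. Since $\D_0\subset\D_{\gamma_n}$, we obtain
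\begin{equation}\label{eq:upa}
\limsup_n s^3\Ex(\eta^n)\le\lambda_0\,\E[\sigma^{12/5}q^{2/5}]<\infty .
\end{equation}

\textbf{Step 2:} the limit in (a).

Define $z_i,\beta_i$ from $\eta^n$ by \eqref{eq:scale}. We have $|\beta_i-(-1)^inw_i/s|\le\gamma_n/s\to0$, so $\beta_I$ is bounded in $L^2$ by \eqref{eq:upa}. By Lemma~\ref{lem:cubic}(i), $z_I$ is tight. Consider any subsequence along which $(\sigma,q,z_I,\beta_I)\Rightarrow(\sigma,q,Z,B)$. Along it, $s^3(w_I^2+h_I)\Rightarrow B^2+q|Z|^3$, and Fatou's lemma gives
\[
\liminf s^3\Ex(\eta^n)\ge\E[B^2+q|Z|^3].
\]
By Jensen's inequality and \eqref{eq:FP},
\begin{align*}
\E[B^2+q|Z|^3\mid\sigma,q]&\ge\int(\bar B^2+q|z|^3)\rho\,dz
=\int\big(\sigma^4((\sqrt\rho)')^2+q|z|^3\rho\big)\,dz\\
&=\sigma^{12/5}q^{2/5}\,\Lambda\big(\sqrt{A\rho(A\,\cdot)}\big)\ \ge\ \lambda_0\,\sigma^{12/5}q^{2/5}.
\end{align*}
Here $\sqrt\rho\in H^1$, because $\rho$ is absolutely continuous and $\int_{\{\rho>0\}}\rho'^2/\rho<\infty$.

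In view of \eqref{eq:upa}, both inequalities are equalities almost surely. The second equality gives $A\rho(A\,\cdot)=\varphi^2$. The first gives $B=\bar B(Z)=\sigma^2A^{-1}(\varphi'/\varphi)(Z/A)$. The limit is the same for every subsequence, and $\varphi'/\varphi$ is odd and continuous. This proves (a).

\textbf{Step 3:} proof of (b).

Take $s=\gamma_n$, so that again $\eps\to0$. For $k\ge1$, use the feedback $F=-\tanh(kz)$. Now $\beta_i$ is $\A_{t_{i-1}}$-measurable and $|\beta_i|\le1$. We can therefore realize it in $\D_{\gamma_n}$ by taking $e_0=0$, $w_i=0$ and $d_i=-(-1)^is\beta_i/n$. For this prediction, $s^3\Ex\to\E[q|Z|^3]$, where $Z$ has conditional density proportional to $\cosh(kz)^{-\kappa/k}$ and $\kappa=2/\sigma^2$. The conditional third moments are uniformly bounded and tend to $6/\kappa^3$ as $k\to\infty$. Hence
\begin{equation}\label{eq:upb}
\limsup_ns^3\Ex(\eta^n)\le\E[6q/\kappa^3]=\tfrac34\,\E[q\sigma^6].
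\end{equation}

For the minimizer, this implies $\E[(nw_I/s)^2]=O(n^2/s^5)\to0$. As $|\beta_i|\le1+n|w_i|/s$, every subsequential limit as in Step~2 has $|B|\le1$. Along the subsequence, $\liminf s^3\Ex(\eta^n)\ge\E[q|Z|^3]$.

By \eqref{eq:FP}, $|\rho'|\le\kappa\rho$. So both functions $e^{\kappa x}\rho(\pm x)$ are nondecreasing on $[0,\infty)$. The tail $T(x)=\P(|Z|>x\mid\sigma,q)$ therefore satisfies
\[
T(x)\ge\frac{\rho(x)+\rho(-x)}{\kappa}=-\frac{T'(x)}{\kappa},
\]
which gives $T(x)\ge e^{-\kappa x}$. Comparison with \eqref{eq:upb} forces $T(x)=e^{-\kappa x}$. The two nondecreasing functions then have a constant sum, so each is constant. They agree at $0$, and thus $\rho(x)=\frac\kappa2e^{-\kappa|x|}$. This proves (b).

In both (a) and (b), $z_I-z_{I-1}\to0$ in probability and the limit law has no atom at $0$. Hence $e_I/e_{I-1}=-z_I/z_{I-1}\to-1$.

\textbf{Step 4:} upper bound in (c).

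Take $s=\sqrt n$, and put $\zeta_i=s(\xi_i-c_i)$ and $x_i=s(a_i-m_{i-1}-c_i)$. Then $x_i$ is $\A_{t_{i-1}}$-measurable, $\zeta_i$ is bounded in every $L^r$, and
\begin{equation}\label{eq:ex}
se_i=sw_i+\zeta_i-x_i .
\end{equation}
Define a competitor by $b_0=a_1=m_0+c_1$ and $w_i=0$, with $a_{i+1}$ the point closest to $m_i+c_{i+1}$ within distance $\gamma_n/n$ of $b_i$. Then
\[
|x_{i+1}|\le\big(|x_i|+s|\xi_i|+C-\gamma_n/s\big)_+ .
\]
By Assumption~\ref{ass:1}, $\E[e^{|x_{i+1}|/C_0}]\le1+\delta_n\E[e^{|x_i|/C_0}]$, where $\delta_n=2e^{(C-\gamma_n/s)/C_0}\to0$. Thus $\max_i\E[e^{|x_i|/C_0}]\to1$, and $x_I\to0$ in every $L^r$. Lemma~\ref{lem:cubic}(ii) yields
\begin{equation}\label{eq:upc}
s^3\Ex(\eta^n)\le\E[q|\zeta_I|^3]+o(1)=O(1).
\end{equation}

\textbf{Step 5:} the limit in (c).

For the minimizer, Lemma~\ref{lem:cubic}(i) and \eqref{eq:ex} show that $sw_I\to0$, that $x_I$ is tight, and that $s^3h_I=q|\zeta_I-x_I|^3+o_\P(1)$. Put $\omega_K=(q_{I-1}\wedge K)\1_{\{|x_I|\le K\}}$. The variables $(\omega_K|\zeta_I-x_I|^3-s^3h_I)_+$ are uniformly integrable and tend to $0$ in probability. Hence
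\[
s^3\Ex(\eta^n)\ge\E[\omega_K|\zeta_I-x_I|^3]-o(1).
\]
The elementary bound
\begin{equation}\label{eq:mono}
(y+t)|y+t|-y|y|\ge t^2/2\qquad(y\in\R,\ t\ge0)
\end{equation}
integrates to $|\zeta-x|^3\ge|\zeta|^3-3x\zeta|\zeta|+\frac12|x|^3$. Since $\E_{i-1}[\zeta_i|\zeta_i|]=0$, the middle term contributes nothing to the expectation. With \eqref{eq:upc} and H\"older's inequality, we get
\[
\limsup_n\E[\omega_K|x_I|^3]\le C\limsup_n\|q-\omega_K\|_{L^{3/2}} .
\]
The right side tends to $0$ as $K\to\infty$, because $x_I$ is tight and
\[
|q-\omega_K|\le(q-K)_++|q\wedge K-q_{I-1}\wedge K|+q\1_{\{|x_I|>K\}} .
\]
The left side is nondecreasing in $K$, so it vanishes for every $K$. As $q>0$, we conclude that $x_I\to0$ in probability. Finally, $sj_I=2(\zeta_I-x_I)+sw_I$, which proves (c).
\end{proof}

In regime (a), Fatou's lemma shows that the expected quadratic variation $\E[\sum_ij_i^2]$ of the learned filter is at least $cn^{1/5}$ for large $n$. For the true filter, $\E[\sum_i\xi_i^2]$ is bounded.

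\subsection{Binary Outputs}

If $V\in\{0,1\}$, then $h_i=0$ whenever $a_i,b_i\in[0,1]$. Only the ends of this interval now restrain the oscillation.

\begin{theorem}\label{thm:class}
Let Assumptions~\ref{ass:1}, \ref{ass:2} and~\ref{ass:4} hold. There are $c,C>0$ such that, for every $\gamma\in[0,\infty)$, any minimizers $\eta^n$ of $\old$ over $\D_\gamma$ satisfy
\[
\liminf_{n\to\infty}\E[e_I^2]\ge\frac{c}{(1+\gamma)^2},\qquad\E[w_I^2]\le\frac C{n^2},\qquad\E[(e_I+e_{I-1})^2]=O(1/n).
\]
\end{theorem}

\begin{proof}
\textbf{Step 1:} we construct a prediction in $\D_0$ with values in $[0,1]$ and $\E[w_I^2]\le C/n^2$.

Let $N_i=\sum_{l\le i}(-1)^l\xi_l$. Let $H_i$ be the smallest power of $2$ such that
\[
r_l\ge\frac1{H_i},\qquad|N_l-N_k|+|m_l-m_k|\le H_i\Big(\frac{l-k}n\Big)^{1/3}\qquad\text{for all }0\le k\le l\le i .
\]
The sequence $H_i$ is adapted and nondecreasing. By Assumption~\ref{ass:1} and Burkholder's inequality, these increments have $L^r$-norm at most $C_r((l-k)/n)^{1/2}$ for every $r$. Kolmogorov's continuity criterion, applied to the linear interpolations, and Assumption~\ref{ass:4} therefore give $\sup_n\E[H_n^{10}]<\infty$. Define $y_0=0$ and
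\[
\tilde y_i=y_{i-1}+N_i-N_{i-1},\qquad y_i=\sgn(\tilde y_i)\big(|\tilde y_i|-H_i^5/n\big)_+ .
\]

We claim that $|y_i|\le r_i-1/(2H_i)$ for all $i$, and argue by induction. The claim is clear if $y_i=0$. By symmetry, suppose that $y_i>0$, and write $H=H_i$. Let $k<i$ be the largest index with $y_k\le0$ or $H_k<H$. In both cases $y_k\le r_k-1/H$. In the second case this follows from the induction hypothesis and $2H_k\le H$.

For $k<l\le i$ we have $y_l>0$ and $H_l=H$. With $\tau=(i-k)/n$, it follows that $y_i=y_k+N_i-N_k-H^5\tau$. Since $r_k\le r_i+|m_i-m_k|$, we get, with $v=H^2\tau^{1/3}$,
\[
y_i-r_i\le-\frac1H+H\tau^{1/3}-H^5\tau=\frac{-1+v-v^3}{H}\le-\frac1{2H}.
\]
This proves the claim.

Now take $b_i=m_i+(-1)^iy_i\in[0,1]$ and $a_i=b_{i-1}$. Then $h_i=0$, and $|w_i|=|y_i-\tilde y_i|\le H_n^5/n$ by \eqref{eq:rec}. Hence every minimizer satisfies $\E[w_I^2]\le\Ex(\eta^n)\le C/n^2$. Together with \eqref{eq:rec}, this proves the last two assertions.

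\textbf{Step 2:} such small corrections cannot keep the error small.

For a minimizer, put $u_i=w_i-d_i$, so that $n\|u_I\|_{L^2}\le C(1+\gamma)$. Squaring $e_i-u_i=\xi_i-e_{i-1}$ gives
\[
\E[\xi_i^2]=\E[e_i^2]-\E[e_{i-1}^2]-2\E[e_iu_i]+\E[u_i^2]+2\E\big[e_{i-1}\E_{i-1}[\xi_i]\big].
\]
The weights $\chi_i=(i-1)(n-i)/n^2$ satisfy $\chi_1=\chi_n=0$ and $|\chi_{i+1}-\chi_i|\le1/n$. Multiply by $\chi_i$ and sum by parts. With $x=\|e_I\|_{L^2}$, we obtain
\[
\E[\chi_I\nu_I]\le x^2+C(1+\gamma)x+C(1+\gamma)^2/n .
\]
The left side tends to $\E[Q(1-Q)\sigma^2]>0$. Hence $\liminf_nx\ge c/(1+\gamma)$.
\end{proof}

\begin{rem}[Random observation times]
Theorems~\ref{thm:main}(a) and~\ref{thm:class} use the equidistant grid only through the bound $\E[d_I^2]\le C\gamma^2/n^2$. They therefore also hold for $n$ random observation times with $\E[(t_I-t_{I-1})^2]=O(n^{-2})$, whenever their assumptions are satisfied.
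\end{rem}

\section{Examples Satisfying the Assumptions}

In each example below, $\hat V$ is constant between observations. It lies in $\D_0$ and minimizes $\Psi$ over every $\D_\gamma$. The errors found above are therefore due to the objective, and not to a model class that excludes the filter.

\begin{example}[Filtering a Brownian motion]
Let $V$ and $W$ be independent Brownian motions and let $U=V+W$. This is the system on which \citet[Section~7]{heiss} test $\old$. The process $V-U/2$ is independent of $U$. Hence $m_i=U_{t_i}/2$, and Assumptions~\ref{ass:1} to~\ref{ass:3} hold with
\[
\sigma_t^2=\tfrac12,\qquad p_t=(\pi t)^{-1/2},\qquad c_i=0 .
\]
Without a speed bound, the learned jump is asymptotically the whole increment of $U$, where the filter takes half of it. With a fixed speed bound, the error near time $t$ alternates on the scale $(3\sqrt{\pi t}/64)^{1/5}n^{-2/5}$.
\end{example}

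\begin{example}[Parameter filtering and classification]
Let $U_t=\mu t+W_t$ and $V=\mu$, where $\mu$ is independent of the Brownian motion $W$ and is not constant. Suppose that the prior of $\mu$ is Gaussian or compactly supported. The posterior given $(U_{t'})_{t'\le t}$ is the prior reweighted by $\exp(vU_t-v^2t/2)$, so it depends on $U_t$ only. Let $M_t$ be its mean and $\sigma_t$ its variance.

Then $m_i=M_{t_i}$ and $dM_t=\sigma_t\,d\bar W_t$, where $\bar W$ is the innovation Brownian motion. The process $\sigma_t$ is bounded, continuous and positive, which gives Assumptions~\ref{ass:1} and~\ref{ass:2}. Moreover,
\[
\sqrt n\big(\xi_I-\sigma_{t_{I-1}}(\bar W_{t_I}-\bar W_{t_{I-1}})\big)\to0\quad\text{in }L^2 .
\]
Since $c_i^2\le2|\E_{i-1}[\xi_i|\xi_i|]|$ by \eqref{eq:mono}, it follows that $c_I=o_\P(n^{-1/2})$.

Suppose that the prior is Gaussian, or has a continuous positive density on a compact interval. Then the posterior density is at most $Ce^{C|U_t|}$, and it is jointly continuous and positive near $(t,M_t)$. So Assumption~\ref{ass:3} holds.

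If instead $\mu\in\{0,1\}$, then $1/r_i\le Ce^{|U_{t_i}|}$ and Assumption~\ref{ass:4} holds. Thus Theorem~\ref{thm:class} applies to detecting whether a Brownian motion has a drift.
\end{example}

\begin{example}[Skewed updates]
Let $U$ be the linearly interpolated random walk whose steps are $-1/\sqrt n$ with probability $4/5$ and $4/\sqrt n$ with probability $1/5$. Let $V=U+W$, with $W$ an independent Brownian motion. Assumptions~\ref{ass:1} to~\ref{ass:3} hold with $\sigma_t=2$ and $p_t=(2\pi t)^{-1/2}$, and $c_i=2/(3\sqrt n)$. By Theorem~\ref{thm:main}(c), even the unrestricted minimizer does not return to the filter before the next observation. Its bias is of the same order as the updates.
\end{example}

\section{Implications for the Choice of Objective Function}

A minimizer of $\old$ can be corrected at the observation times by reporting the midpoint $(\eta_{t_i-}+\eta_{t_i})/2$. Indeed, $\E[w_I^2]\le\min_{\D_0}\Ex$ for every speed bound. The midpoint therefore has root mean square error $O(n^{-3/5})$ in the setting of Theorem~\ref{thm:main}, and $O(n^{-1})$ in that of Theorem~\ref{thm:class}. We now ask which objectives need no correction.

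\subsection{Consistent Objective Functions}

Here outputs may be vector-valued. Fix surjective linear maps $P_k:\R^D\to\R^{D_k}$ for $1\le k\le K$. The $k$-th prediction $x_k$ aims at $P_kV$.

\begin{definition}
A \emph{finite problem} is a finite probability space with a filtration $\mathcal G_1\subset\dots\subset\mathcal G_K$ and an $\R^D$-valued random variable $V$. Put $M_k=\E[P_kV\mid\mathcal G_k]$. A function $\ell:\R^D\times\prod_k\R^{D_k}\to\R$ is \emph{consistent} if, in every finite problem, $(M_k)$ minimizes $\E[\ell(V,X_1,\dots,X_K)]$ over all adapted $(X_k)$.
\end{definition}

Every such filtration is generated by some input process. Objectives $\ell(v,a,b)$ for a single observation are the case $K=2$ with $P_1=P_2=\mathrm{id}$. For objectives of a whole path, $V$ collects all outputs, and $x_k$ collects the predictions made with the same information.

We use the following form of the representation of \citet{savage}; see also \citet{frongillo}. We include a proof because we need it on an arbitrary set and without regularity assumptions.

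\begin{lemma}\label{lem:savage}
Let $\mathcal Y$ be a set, let $\pi:\mathcal Y\to\R^d$ be surjective, and let $S:\mathcal Y\times\R^d\to\R$. Suppose that $x\mapsto\int S(y,x)\,\mu(dy)$ is minimal at $\int\pi\,d\mu$ for every finitely supported probability measure $\mu$. Then there are a convex function $\phi$ and subgradients $g(x)\in\partial\phi(x)$ such that
\[
S(y,x)=S(y,0)-\phi(x)-g(x)\cdot(\pi(y)-x).
\]
\end{lemma}

\begin{proof}
Fix $x$ and $\bar\pi\in\R^d$. Choose $y_0,y_1$ with $\pi(y_0)=-\bar\pi$ and $\pi(y_1)=2x-\bar\pi$. If $\mu$ has $\pi$-mean $\bar\pi$, then $\mu_t=\frac12(\mu+(1-t)\delta_{y_0}+t\delta_{y_1})$ has $\pi$-mean $tx$. By optimality, $G(t)=\int S(y,tx)\,\mu_t(dy)$ satisfies
\[
G(t')\le G(t)+(t'-t)J(t),\qquad J(t)=\tfrac12\big(S(y_1,tx)-S(y_0,tx)\big),
\]
for all $t,t'\in[0,1]$. Hence $J$ is monotone and $G(1)-G(0)=\int_0^1J\,dt$, which does not depend on $\mu$.

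So $\int(S(y,0)-S(y,x))\,\mu(dy)$ depends on $\mu$ only through $\bar\pi$. This means that $S(y,0)-S(y,x)=T_x(\pi(y))$ for an affine function $T_x$. Taking point masses shows that $\phi(z):=T_z(z)=\max_xT_x(z)$. Thus $\phi$ is convex, and the slope of $T_x$ is a subgradient of $\phi$ at $x$.
\end{proof}

\begin{theorem}\label{thm:rigid}
A function $\ell$ is consistent if and only if
\begin{equation}\label{eq:breg}
\ell(v,x)=\ell_0(v)+\sum_{k=1}^K\Big(\phi_k(P_kv)-\phi_k(x_k)-g_k(x_1,\dots,x_k)\cdot(P_kv-x_k)\Big)
\end{equation}
for some function $\ell_0$, convex functions $\phi_k:\R^{D_k}\to\R$, and subgradients $g_k(x_1,\dots,x_k)\in\partial\phi_k(x_k)$.
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:breg} holds. Replacing $(M_k)$ by an adapted $(X_k)$ increases the expectation of the $k$-th term by
\[
\E\big[\phi_k(M_k)-\phi_k(X_k)-g_k(X_1,\dots,X_k)\cdot(M_k-X_k)\big]\ge0 .
\]
For the converse we use induction on $K$. The case $K=0$ is trivial.

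\textbf{Step 1:} we split off the first prediction.

Let $\mathcal Y$ be the set of finite problems for the stages $2,\dots,K$. Put
\[
\pi(y)=\E_y[P_1V],\qquad S(y,x_1)=\E_y[\ell(V,x_1,M_2,\dots,M_K)].
\]
A finite mixture of such problems is a problem with $K$ stages, in which $\mathcal G_1$ is trivial and the component is revealed after stage $1$. So Lemma~\ref{lem:savage} applies and yields $\phi_1$ and $g_1$. Let $\ell^{x_1}$ be $\ell(\cdot,x_1,\cdot)$ minus the term $k=1$ of \eqref{eq:breg}. Then
\begin{equation}\label{eq:value}
\E_y[\ell^{x_1}(V,M_2,\dots,M_K)]=S(y,0)-\E_y[\phi_1(P_1V)],
\end{equation}
which does not depend on $x_1$.

\textbf{Step 2:} each $\ell^{x_1}$ is consistent for the stages $2,\dots,K$.

Given $y$, mix it with equal weights with a deterministic problem, chosen so that $M_1=x_1$. Now apply the consistency of $\ell$ to predictions that differ from $(M_k)$ only for $k\ge2$ and only on the component $y$. This proves the claim. By induction, $\ell^{x_1}$ has a representation \eqref{eq:breg} with functions $\ell_0^{x_1}$, $\phi_k^{x_1}$ and $g_k^{x_1}$ for $k\ge2$.

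\textbf{Step 3:} we remove the dependence on $x_1$.

Let $V$ have any finitely supported law. Fix $1\le l\le K$, and let $\mathcal G_k$ be trivial for $k\le l$ and generated by $V$ for $k>l$. By \eqref{eq:value},
\[
\E[\ell_0^{x_1}(V)]+\sum_{k=2}^l\Big(\E[\phi_k^{x_1}(P_kV)]-\phi_k^{x_1}(\E[P_kV])\Big)
\]
does not depend on $x_1$. The case $l=1$ gives $\ell_0^{x_1}=\ell_0^0$. Taking differences in $l$ shows that $\phi_k^{x_1}-\phi_k^0$ preserves convex combinations, so it is affine. Subtract this affine function from $\phi_k^{x_1}$, and its slope from $g_k^{x_1}$. This leaves the $k$-th term unchanged and gives \eqref{eq:breg}.
\end{proof}

\begin{cor}\label{cor:rigid}
Let $\ell(v,a,b)$ be a consistent objective for a single observation.
\begin{itemize}
\item[(i)] For all $v,a,u$, we have $\ell(v,a,v+tu)-\ell(v,a,v)=o(t)$ as $t\downarrow0$.
\item[(ii)] If $\ell$ depends only on the Euclidean norms $|v-a|$ and $|v-b|$, then $\ell=\alpha_0+\alpha_1|v-a|^2+\alpha_2|v-b|^2$ with $\alpha_1,\alpha_2\ge0$.
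\end{itemize}
\end{cor}

\begin{proof}
(i) The difference equals $\phi_2(v)-\phi_2(v+tu)+t\,g\cdot u$ for some $g\in\partial\phi_2(v+tu)$. It therefore lies between $0$ and $\phi_2(v+2tu)-2\phi_2(v+tu)+\phi_2(v)$. This is $o(t)$, since convex functions have one-sided directional derivatives.

(ii) Here $\ell_0(v)=\ell(v,v,v)$ is constant. Setting $b=v$ shows that the first term of the sum in \eqref{eq:breg} is a radial function $\kappa_1(v-a)$. Setting $a=b$ then turns the second term into a radial function $\kappa_2(v-b)$. Each $\kappa_k$ differs from $\phi_k$ by an affine function, and $\kappa_k(\cdot-x)-\kappa_k$ is affine for every $x$. So the distributional Hessian of $\kappa_k$ is constant, and $\kappa_k=\alpha_k|\cdot|^2$. In particular, $\phi_k$ is differentiable, which forces $g_k=\nabla\phi_k(x_k)$.
\end{proof}

For the integrand of $\old$, the difference in (i) is $2t|u||v-a|+t^2|u|^2$. This linear growth is the lasso-like property of \citet{heiss}. By (i), no consistent objective has it at even one point.

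\subsection{Keeping Linear Growth with One Additional Output}

Corollary~\ref{cor:rigid} concerns objectives that involve only $V$ and its predictions. A standard device avoids it, namely the concomitant scale of \citet{huber}, which also underlies the square-root lasso \citep{belloni}. In the setting of Section~\ref{sec:setting}, consider
\[
\E\Big[\frac{|V_{t_I}-b_I|^2}{\lambda_I}+\frac{|V_{t_I}-a_I|^2}{1-\lambda_I}\Big],\qquad\lambda_i\in(0,1).
\]
The choice $\lambda_i=1/2$ gives $2\Psi$. The infimum over weights that may depend on $V_{t_i}$ gives $\old$.

Now let $\lambda_i$ be an additional output of the model, read at $t_i-$. The infimum over these weights is
\[
\E[(\varrho_I^++\varrho_I^-)^2],\qquad\varrho_i^+=\E_{i-1}[|V_{t_i}-b_i|^2]^{1/2},\quad\varrho_i^-=\E_{i-1}[|V_{t_i}-a_i|^2]^{1/2}.
\]
The conditional expectations $b_i=\E_i[V_{t_i}]$ and $a_i=\E_{i-1}[V_{t_i}]$ uniquely minimize $\varrho_i^+$ and $\varrho_i^-$, so they form the unique minimizer. If $V_{t_i}$ is observed, the optimal $\varrho_i^+$ is zero, and the excess over the minimum is at least $2\E[\varrho_I^+\varrho_I^-]$. This is linear in the error after the jump, as it is for $\old$.

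\section{Conclusion}

The original objective learns the filter through the midpoints of its jumps. When the model cannot undo one overshoot before the next observation, the overshoots build up to an oscillation. Its size is $n^{-2/5}$ for continuous outputs and of order one for binary outputs. Squaring the two errors separately is essentially the only way to combine their norms without bias.

Our asymptotic results concern exact minimizers of the theoretical objective for scalar outputs. We have not determined the limit laws at the transitions $\gamma\asymp n^{2/5}$ and $\gamma\asymp n^{1/2}$, or for vector-valued outputs. We have also not tested how closely trained networks follow these minimizers.

\end{document}
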